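# How Many Variables Does Anti-unification of Unordered Goals Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A most specific generalization of two unordered goals matches their atoms one to one, and the number of variables it needs depends on the matching. Minimizing this number is known to be NP-hard. We ask how large the minimum can be. Consider two goals with at most $n$ variables each, without function symbols or constants, over a fixed finite set of predicate symbols of maximum arity $r$. We prove that the worst case is $\Theta(n)$ for $r=1$, $\Theta(n^{4/3}/(\log n)^{1/3})$ for $r=2$, and $\Theta(n^{2-1/(r-1)})$ for $r\ge3$. With a prescribed matching, one binary predicate can already force $n^2$ variables. For each fixed $r\ne2$ we also determine the dependence on the number of predicate symbols, and we reach the worst-case bound with a deterministic polynomial-time algorithm. For $r=2$ these last two results hold up to a factor $O((\log n)^{1/3})$. The algorithm also handles function symbols, provided that each atom of the generalization has a bounded number of variable occurrences.

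## 1 Motivation and Objectives

Anti-unification takes two program fragments and builds a pattern that describes both. For the atoms $p(A,A,B)$ and $p(C,C,D)$, two such patterns are $p(X,Y,Z)$ and $p(X,X,Z)$. The second has fewer variables and says more, since it records an equality that holds in both inputs.

For goals that are sequences of atoms, the best choice of variables goes back to Plotkin [8]: one introduces a single variable for each pair of disagreeing terms that face each other. For goals that are *sets* of atoms, one must also decide which atoms face each other. Motivated by clone detection in constraint logic programs, Yernaux and Vanhoof [9, 10] developed anti-unification in this setting. They show in [10] that a most specific generalization (msg) can be computed in polynomial time. They call the search for one with the fewest variables *dataflow optimization*, and they prove it NP-hard.

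The choice can matter a great deal. Let $G_1$ consist of all atoms $p(X_a,X_b)$ and $G_2$ of all atoms $p(Y_a,Y_b)$, for $1\le a,b\le n$. Matching $p(X_a,X_b)$ with $p(Y_b,Y_a)$ gives an msg with $n^2$ variables, no two of which can be merged. Matching it with $p(Y_a,Y_b)$ gives an msg with $n$ variables. These two goals are copies of each other, however, and unrelated goals might offer no such saving. This leads to our question:

> *If two goals have $n$ variables each, how many variables can their best msg need?*

The immediate upper bounds are $n^2$ and the total number of argument positions, and we know of no earlier improvement on them. We show that over a fixed signature a polynomial saving on $n^2$ is always possible, and we determine its exact order. For goals whose arguments are all variables, the worst case is as follows, up to constant factors.

| Maximum arity | $1$ | $2$ | $3$ | $4$ | $r\ge3$ |
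|---|---|---|---|---|---|
| Variables needed | $n$ | $n^{4/3}/(\log n)^{1/3}$ | $n^{3/2}$ | $n^{5/3}$ | $n^{2-1/(r-1)}$ |

The bounds do not depend on the number of atoms, which may be of order $n^r$.

The closest extremal results that we know of come from graph theory. Chung, Erdős, Graham, Ulam and Yao [5] cut two graphs into pairwise isomorphic pieces, and Chung, Erdős and Graham [4] do the same for hypergraphs. They minimize the number of pieces, each of which embeds injectively. We minimize the number of vertices of one structure whose two maps may identify vertices. Erdős, Pach and Pyber [6] and Lee, Loh and Sudakov [7] study large pairs of edge-disjoint isomorphic subgraphs of a graph. Our treatment of binary predicates borrows their use of random examples, and it takes from [7] the idea of gaining a logarithmic factor from unusually large overlaps between neighborhoods. Our algorithm uses two other known ideas. One is to distribute tuples over a grid coordinate by coordinate, as in parallel join evaluation [1]. The other is Bansal's combination of iterated and randomized rounding [2].

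The paper is organized as follows. Section 2 turns the question into one about pairing the rows of two tables. Section 3 gives the algorithm. Its central step is that two rounds of fractional matching leave, on average, only a constant number of rows per grid cell unmatched. Section 4 gives lower bounds, including their dependence on the number of predicate symbols. Section 5 finds the logarithmic factor for binary predicates and completes the table above. The algorithm is analyzed in the main text, and the other proofs are in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The integer $r\ge1$ is fixed throughout, and both implied constants and degrees of polynomials may depend on it. A *goal* is a finite set of first-order atoms, and $\mathit{vars}(G)$ is the set of variables of the goal $G$. We use the following notions from [10].

**Definition 1.** We write $G\sqsubseteq_\theta G'$ if the substitution $\theta$ sends distinct atoms of $G$ to distinct atoms of $G'$. We write $G\preceq_\theta G'$ if in addition $\theta$ sends variables to variables, not necessarily injectively. Let $\leqslant$ be either relation. A goal $G$ is a *common generalization* of $G_1$ and $G_2$ if $G\leqslant_{\theta_1}G_1$ and $G\leqslant_{\theta_2}G_2$ for some $\theta_1,\theta_2$. It is a *largest common generalization* (lcg) if it has the maximum number of atoms. It is an *msg* if it has the maximum number of occurrences of non-variable symbols.

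The requirement that distinct atoms stay distinct is implicit in the algorithms and examples of [10]. Without it, a nonempty generalization could be enlarged indefinitely by renamed copies of one of its atoms.

A goal is *flat* if every argument of every atom is a variable. For flat goals the two relations give the same common generalizations, and lcg's and msg's coincide.

**Definition 2.** For flat goals $G_1,G_2$, let $\nu(G_1,G_2)$ be the least number of variables in an msg. Let $f_r(n,s)$ be the maximum of $\nu(G_1,G_2)$ over flat goals that have at most $n$ variables each and together use at most $s$ predicate symbols, all of arity at most $r$.

Our algorithm does not need flatness. It works with the following parameters.

**Definition 3.** The *skeleton* of an atom is obtained by replacing each variable occurrence with a hole $\square$. A common generalization $G$ with substitutions $\theta_1,\theta_2$ has *type* $(n,r,s)$ if its atoms have at most $s$ different skeletons, each with at most $r$ holes, and each $\theta_j$ takes at most $n$ values on $\mathit{vars}(G)$.

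**Example 4.** The atoms $p(f(X),X,3)$ and $p(f(Y),Z,3)$ share the skeleton $p(f(\square),\square,3)$. Every msg of the goals in Definition 2 has type $(n,r,s)$. For arbitrary goals, one can take $n$ to be the larger of their numbers of variables under $\preceq$, and the larger of their numbers of distinct subterms under $\sqsubseteq$.

Whether a common generalization is an lcg or an msg depends only on its multiset of skeletons. We may therefore keep the skeletons and change how their contents are matched.

**Definition 5.** A *table* is a subset of $[s]\times[n]^r$. Its elements $(\sigma,x)$ are *rows*, and $\sigma$ is the *label* of the row. Tables $T_1,T_2$ are *balanced* if each label has equally many rows in both. A *pairing* is a set of pairs $((\sigma,x),(\sigma,y))\in T_1\times T_2$ in which no row of either table is used twice. It is *complete* if every row is used. Its *links* are the distinct pairs $(x_i,y_i)\in[n]^2$, with $i\in[r]$, that arise from its members.

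**Proposition 6.**

1. *From a common generalization $G$ of type $(n,r,s)$ and its substitutions, one can build balanced tables with the following property. Every complete pairing with $D$ links yields a common generalization of the same goals, for the same relation, with the same multiset of skeletons as $G$ and at most $D$ variables. Both constructions take polynomial time.*
2. *If every complete pairing of two balanced tables has at least $D$ links, then $f_r(n,s)\ge D$.*

A pairing of balanced tables that misses $t$ rows of $T_1$ can be completed arbitrarily at the cost of at most $rt$ more links. It is therefore enough to pair almost all rows.

## 3 Generalizations with Few Variables

The following example shows the idea behind the algorithm.

**Example 7.** Let $n=q^2$, and consider
$$G_1=\{p(X_a,X_b,X_b):a,b\in[n]\},\qquad G_2=\{p(Y_a,Y_a,Y_b):a,b\in[n]\}.$$
Identify each $a\in[n]$ with a pair $(a',a'')\in[q]^2$. Put $p(X_a,X_b,X_b)$ in the cell $(a',b',b'')$ and $p(Y_a,Y_a,Y_b)$ in the cell $(a',a'',b')$. Each of the $q^3$ cells receives $q$ atoms from each goal, so we can match atoms within cells.

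The $i$-th coordinate of an atom's cell depends only on its $i$-th argument, and we think of it as a color of that argument. At each position, each color belongs to $q$ variables of each goal. Only variables of equal color are linked, so the resulting msg has at most $3\cdot q\cdot q^2=3n^{3/2}$ variables.

To fill the cells evenly for arbitrary goals, we let a variable be divided among several colors.

**Definition 8.** A *$q$-coloring* $P$ consists of matrices $P_1,\dots,P_r\in[0,1]^{[n]\times[q]}$ with $\sum_cP_i(x,c)=1$ for all $i$ and $x$. A *cell* is an element of $[s]\times[q]^r$. For a row $A=(\sigma,x)$ and a cell $z=(\sigma,c)$ with the same label, put $P(A,z)=\prod_iP_i(x_i,c_i)$. For different labels, put $P(A,z)=0$. Given weights $w\ge0$ on the rows of a table, the *load* and the *mean load* of $z=(\sigma,c)$ are
$$\ell(z)=\sum_Aw(A)P(A,z),\qquad \mu(z)=q^{-r}\sum_{A\text{ of label }\sigma}w(A).$$

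Note that $\sum_zP(A,z)=1$ for each row $A$. Taking all entries equal to $1/q$ gives $\ell=\mu$, but it allows every link. We need nearly equal loads with only $O(n)$ nonzero entries.

The tool for this is a deterministic, second-moment form of Bansal's rounding [2], which builds on iterated rounding in the style of Beck and Fiala [3]. We claim no novelty for it, and include a proof of the form we use.

**Lemma 9.** *Let $a\in[0,1]^J$, let $M$ be a matrix with $d$ rows and columns indexed by $J$, and let $(b_j)_{j\in J}$ be vectors in a Euclidean space. There is $\xi\in[0,1]^J$ with at most $2d$ coordinates outside $\{0,1\}$ such that*
$$M(\xi-a)=0\qquad\text{and}\qquad\Big\|\sum_j(\xi_j-a_j)b_j\Big\|^2\le2\sum_ja_j\|b_j\|^2 .$$
*If $a$, $M$ and the inner products of the $b_j$ are rational, a rational $\xi$ can be found in polynomial time.*

Given positive numbers $\kappa_\sigma$ and an array $W$ whose first index is a label, write $\|W\|_\kappa^2=\sum\kappa_\sigma W(\sigma,\dots)^2$, where the sum runs over all entries. Applying Lemma 9 to one position after another gives the following.

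**Lemma 10.** *Let $1\le q\le n$, and suppose that $r=1$ or $sq^{r-1}\le n$. For all weights $w\ge0$ and positive $\kappa$, there is a $q$-coloring in which each $P_i$ has at most $2^{r+2}n$ nonzero entries and*
$$\|\ell-\mu\|_\kappa^2\le2^r\|w\|_\kappa^2 .$$
*For rational data it can be computed in polynomial time.*

With $m$ rows of weight one and $Z=sq^r$ cells, Lemma 10 bounds the total imbalance by $O(\sqrt{mZ})$, which is too much when $m$ is large. To remove the dependence on $m$, we share the excess of each cell among all of its rows. The remaining weights then have squared norm $O(Z)$, and a second application of the lemma leaves an imbalance of $O(Z)$.

In what follows, terms with denominator zero are omitted from sums.

> **Algorithm 1.** Pairing almost all rows of balanced tables $T_1,T_2$.
>
> Discard the labels without rows. Set $w_1=1$ on $T_1$, $w_2=1$ on $T_2$, and $R=\emptyset$. Perform two rounds of steps 1–4. In the first round, let $\kappa_\sigma$ be the reciprocal of the mean load of label $\sigma$. In the second, let $\kappa_\sigma=1$.
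>
> 1. For $j=1,2$, apply Lemma 10 to $w_j$, obtaining a coloring $P^j$ with loads $\ell_j$. Write $V_i^j(c)=\{x:P_i^j(x,c)>0\}$.
> 2. For each $i$, shift the colors of $P_i^2$ cyclically so as to minimize $\sum_c|V_i^1(c)|\,|V_i^2(c)|$, updating $V_i^2$ and $\ell_2$. Add all the sets $V_i^1(c)\times V_i^2(c)$ to $R$.
> 3. For $A\in T_1$ and $B\in T_2$, set
> $$\varphi(A,B)=\sum_z\frac{w_1(A)P^1(A,z)\;w_2(B)P^2(B,z)}{\max(\ell_1(z),\ell_2(z))}.$$
> 4. Subtract $\sum_B\varphi(A,B)$ from each $w_1(A)$, and $\sum_A\varphi(A,B)$ from each $w_2(B)$.
>
> Using bipartite matching, return a largest pairing whose links all lie in $R$.

**Theorem 11.** *Let $1\le q\le n$, and suppose that $r=1$ or $sq^{r-1}\le n$. On balanced tables, Algorithm 1 runs in time polynomial in $n$ and $s$. It returns a pairing that has $O(n^2/q)$ links and misses at most $2^{r+3}sq^r$ rows of each table.*

*Proof.* The average of the sum in step 2 over all $q$ shifts is at most $(2^{r+2}n)^2/q$. Hence $|R|\le2r(2^{r+2}n)^2/q$ at the end. A shift only permutes the cells of each label, so it preserves the conclusion of Lemma 10. The running time is polynomial because that lemma is called four times.

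Consider a round that starts with nonnegative weights whose totals agree on each label. Summing the formula in step 3 over $B$ shows that the new weight of $A\in T_1$ is
$$w_1'(A)=w_1(A)\sum_zP^1(A,z)\frac{(\ell_1(z)-\ell_2(z))_+}{\ell_1(z)},\tag{1}$$
and the symmetric formula holds for $T_2$. The new weights are thus nonnegative. Their totals still agree on each label, because $\varphi$ vanishes on rows with different labels. In particular, both tables have the same mean loads $\mu$ in each round. Summing (1) over $A$ gives
$$\sum_Aw_1'(A)=\sum_z(\ell_1(z)-\ell_2(z))_+ .\tag{2}$$

Put $Z=sq^r$. In the first round each label contributes exactly $q^r$ to $\|w_j\|_\kappa^2$, so Lemma 10 gives
$$\sum_z\frac{(\ell_j(z)-\mu(z))^2}{\mu(z)}\le2^rZ\qquad(j=1,2).\tag{3}$$
For real numbers $a,\mu>0$ and $b\ge0$ we have
$$\frac{(a-b)_+^2}{a}\le4(\sqrt a-\sqrt b)^2\le8(\sqrt a-\sqrt\mu)^2+8(\sqrt b-\sqrt\mu)^2\le8\,\frac{(a-\mu)^2+(b-\mu)^2}{\mu}.\tag{4}$$
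In this round $w_1=1$, so $\sum_AP^1(A,z)=\ell_1(z)$. Applying Jensen's inequality to (1), and then (4) and (3), we obtain
$$\sum_Aw_1'(A)^2\le\sum_A\sum_zP^1(A,z)\frac{(\ell_1(z)-\ell_2(z))_+^2}{\ell_1(z)^2}=\sum_z\frac{(\ell_1(z)-\ell_2(z))_+^2}{\ell_1(z)}\le2^{r+4}Z .$$
The same bound holds for $w_2'$.

In the second round, Lemma 10 therefore gives $\|\ell_j-\mu\|_2\le2^{r+2}\sqrt Z$ for $j=1,2$. By (2) and the Cauchy–Schwarz inequality, the total weight left on $T_1$ after this round is at most
$$\sqrt Z\,\|\ell_1-\ell_2\|_2\le2^{r+3}Z .$$

Finally, consider the bipartite graph that joins two rows of equal label when all their links lie in $R$. If $\varphi(A,B)>0$ in either round, then $A$ and $B$ have positive shares in a common cell, so they are adjacent. The sum of the two functions $\varphi$ puts total weight at most one on each row. It is thus a fractional matching of value at least $|T_1|-2^{r+3}Z$. Every vertex cover has at least this size, so by König's theorem a maximum matching does too. ∎

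To state the result of optimizing $q$, define
$$F_r(n,s)=\begin{cases}\min\{n^2,\ n\sqrt s\}&\text{if }r=1,\\ \min\{n^2,\ ns+s^{1/3}n^{4/3}\}&\text{if }r=2,\\ \min\{n^2,\ n^2(s/n)^{1/(r-1)}\}&\text{if }r\ge3.\end{cases}$$

**Theorem 12.** *Fix $r$ and either generalization relation. Given a common generalization of type $(n,r,s)$ of two goals, together with its substitutions, one can compute in deterministic polynomial time a common generalization with the same multiset of skeletons and $O(F_r(n,s))$ variables. If the input is an msg or an lcg, so is the output. In particular, $f_r(n,s)=O(F_r(n,s))$.*

The procedure can be run on the output of the polynomial-time algorithms of [10]. Its guarantee is a worst-case one, and it does not solve the NP-hard problem of finding the optimum for a given pair of goals.

## 4 Goals That Need Many Variables

The condition $sq^{r-1}\le n$ limits the number of colors in Theorem 11. For $r\ge3$ it also determines the true answer. The obstruction comes from atoms that repeat one variable $r-1$ times.

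**Example 13.** Return to Example 7 and fix $a$. In any msg, the $n$ atoms $p(Y_a,Y_a,Y_b)$ are matched with $n$ atoms of $G_1$, whose first two arguments form $n$ different ordered pairs. All these arguments are linked with $Y_a$, so $Y_a$ has at least $\sqrt n$ links. Every msg therefore has at least $n^{3/2}$ variables.

The second part of the next theorem extends this argument, with a random table in place of $G_1$.

**Theorem 14.**

1. *For all $n,s\ge1$, we have $f_1(n,s)\ge\frac n2\min\{n,\lfloor\sqrt s\rfloor\}$.*
2. *For $r\ge2$ and $1\le s\le n$, we have $f_r(n,s)\ge\frac1{12}n^2(s/n)^{1/(r-1)}$.*
3. *For sufficiently large $n$ and $1\le s\le n$, we have $f_2(n,s)\ge\frac14(sn^4/\ln n)^{1/3}$.*

The function $f_r$ is nondecreasing in $s$, and $s^{1/3}n^{4/3}\le ns$ when $s\ge\sqrt n$. Theorems 12 and 14 thus give the following.

**Corollary 15.** *Fix $r$. With constants independent of $s$, we have $f_r(n,s)=\Theta(F_r(n,s))$ if $r\ne2$, and also if $r=2$ and $s\ge\sqrt n$. In the remaining case, $f_2(n,s)$ lies between $\Omega(F_2(n,s)/(\log n)^{1/3})$ and $O(F_2(n,s))$.*

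In Example 13 the last argument serves only to keep the atoms distinct. If goals may contain repeated atoms, that argument is no longer needed, and the exponent changes.

**Proposition 16.** *Suppose that goals and generalizations are finite multisets, with occurrences of atoms matched one to one. For fixed $r\ge1$ and $1\le s\le n$, the quantity corresponding to $f_r(n,s)$ is $\Theta(n^2(s/n)^{1/r})$.*

## 5 Binary Predicates

For one binary predicate, the bounds above differ by a factor $(\log n)^{1/3}$. The lower bound turns out to be the right one. Put
$$L=\ln n,\qquad N=n^{4/3}L^{-1/3}.$$
With $O(N)$ links, Theorem 11 pairs all but $NL$ rows. Pairing these arbitrarily could cost $2NL$ links, so a further saving is needed.

We choose the links between first arguments at random. We then link two second arguments only if the first choice lets them serve unusually many pairs of rows. As in [7], such events are rare, but there are enough candidates to choose from. Here each variable takes part in many links, so we must also keep different links from competing for the same rows.

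**Lemma 17.** *Let $n$ be sufficiently large. Let $T_1,T_2\subseteq[n]^2$ be tables with one label and $m=uNL$ rows each, where $1/L\le u\le1$. They have a pairing with at least $m/20$ members and at most $500\sqrt u\,N$ links.*

When the lemma is applied repeatedly, the factor $\sqrt u$ makes the costs a geometric series. This gives the answer for every fixed signature.

**Theorem 18.** *Fix a finite set of predicate symbols of maximum arity $r\ge1$. The maximum of $\nu(G_1,G_2)$, over flat goals on these symbols with at most $n$ variables each, is*
$$\Theta(n)\ \text{ if }r=1,\qquad\Theta\!\left(\frac{n^{4/3}}{(\log n)^{1/3}}\right)\ \text{ if }r=2,\qquad\Theta\!\left(n^{2-\frac1{r-1}}\right)\ \text{ if }r\ge3 .$$

## 6 Conclusions and Future Work

We have determined, up to constant factors, the worst-case outcome of dataflow optimization for two flat goals over any fixed signature. The result bears on the use of variable counts as a measure of similarity. Over a fixed binary signature, even unrelated flat goals have an msg with $o(n^{4/3})$ variables. A count far below $n^2$ is therefore not by itself evidence of a common origin.

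Two points remain open for binary predicates. The factor $(\log n)^{1/3}$ in Corollary 15 is not settled when $s$ grows but is $o(\sqrt n)$. Also, the logarithmic saving of Section 5 is proved only as an existence statement, while our deterministic algorithm guarantees $O(n^{4/3})$ variables for fixed $s$.

A further question concerns three or more goals. The colorings of Lemma 10 remain available, since they are built for each goal separately. The last step of Theorem 11, however, relies on bipartite matching, and we do not know the exponents in general.

## A Proof of Proposition 6

**Part 1.** Number the skeletons that have a hole by elements of $[s]$. For $j=1,2$, number the values of $\theta_j$ on $\mathit{vars}(G)$ by elements of $[n]$.

Let $A\in G$ have skeleton $\sigma$, with the variables $V_1,\dots,V_k$ in its $k\ge1$ holes. It contributes to $T_j$ the row with label $\sigma$ whose entries are the numbers of $V_1\theta_j,\dots,V_k\theta_j$, the last one being repeated to reach length $r$. This row determines $A\theta_j$. Distinct atoms therefore contribute distinct rows, and the tables are balanced.

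Given a complete pairing, take a fresh variable $V_{x,y}$ for each link $(x,y)$. Let $\theta_1'$ send it to the value of $\theta_1$ numbered $x$, and let $\theta_2'$ send it to the value of $\theta_2$ numbered $y$. For each pair $((\sigma,x),(\sigma,y))$, form an atom by filling the $i$-th hole of $\sigma$ with $V_{x_i,y_i}$. Let $G'$ consist of these atoms and the ground atoms of $G$.

The substitution $\theta_j'$ sends the atom formed from a pair to $A\theta_j$, where $A$ contributed that pair's row in $T_j$. Every row is used exactly once, so the atoms listed for $G'$ are sent bijectively onto $G\theta_j$. They are thus distinct, and $G'\sqsubseteq_{\theta_j'}G_j$. If $\theta_j$ takes only variables as values, so does $\theta_j'$. The skeletons and their multiplicities are unchanged.

**Part 2.** Read a row $(\sigma,x)$ of $T_j$ as the atom $p_\sigma(X^j_{x_1},\dots,X^j_{x_r})$ of a flat goal $G_j$. Any complete pairing gives a common generalization with $|T_1|$ atoms, by the construction above. Every msg $G$ is therefore mapped bijectively onto both goals, and the pairs $(A\theta_1,A\theta_2)$ with $A\in G$ form a complete pairing. Each of its links comes from $(V\theta_1,V\theta_2)$ for some $V\in\mathit{vars}(G)$. Hence $|\mathit{vars}(G)|\ge D$. ∎

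## B Proof of Lemma 9

Define
$$\Psi(\xi)=\Big\|\sum_j(\xi_j-a_j)b_j\Big\|^2+2\sum_j\xi_j(1-\xi_j)\|b_j\|^2 ,$$
and start from $\xi=a$. Let $K$ be the set of coordinates with $0<\xi_j<1$, and suppose that $|K|>2d$. We claim that some nonzero vector $v$ supported on $K$ satisfies
$$Mv=0,\qquad\Big\|\sum_jv_jb_j\Big\|^2\le2\sum_jv_j^2\|b_j\|^2.\tag{5}$$

Let $K'=\{j\in K:b_j\ne0\}$. The Gram matrix of the unit vectors $b_j/\|b_j\|$, for $j\in K'$, is positive semidefinite and has trace $|K'|$. At least half of its eigenvalues are therefore at most $2$. After rescaling coordinates, this shows that the inequality in (5) holds on a subspace of $\mathbb R^{K'}$ of dimension at least $|K'|/2$. Coordinates in $K\setminus K'$ do not affect the inequality. It thus holds on a subspace of $\mathbb R^K$ of dimension at least $|K|/2>d$, which meets $\ker M$ nontrivially. This proves the claim.

By (5), the function $t\mapsto\Psi(\xi+tv)$ is concave. The line $\xi+tv$ meets the cube in a segment, and at one endpoint the value of $\Psi$ is at most $\Psi(\xi)$. Move to that endpoint. This preserves $M\xi$ and shrinks $K$. After at most $|J|$ moves we have $|K|\le2d$ and
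$$\Big\|\sum_j(\xi_j-a_j)b_j\Big\|^2\le\Psi(\xi)\le\Psi(a)\le2\sum_ja_j\|b_j\|^2 .$$

For the algorithm, compute a rational basis of $\ker M\cap\mathbb R^K$. The right side minus the left side of the inequality in (5) is a rational quadratic form on this space, and by the claim it is not negative definite. Symmetric Gaussian elimination, stopped at the first nonnegative pivot, gives a suitable $v$, which we scale to be integral. This vector depends only on $K$ and the input, so its bit length is polynomial in the input size. A move multiplies a common denominator of $\xi$ by some $|v_j|$. All numbers therefore keep polynomial bit length. ∎

## C Proof of Lemma 10

Extend $w$ by zero to $[s]\times[n]^r$, and write $P_i(x,c)=1/q+Q_i(x,c)$. Expanding the product in the definition of the load gives $\ell=\sum_{S\subseteq[r]}\ell_S$, where
$$\ell_S(\sigma,c)=q^{|S|-r}\sum_{x\in[n]^r}w(\sigma,x)\prod_{i\in S}Q_i(x_i,c_i).$$
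Here $\ell_\emptyset=\mu$. We choose $Q_1,\dots,Q_r$ in this order so that $\ell_S=0$ for every nonempty proper subset $S$ of $[r]$, and so that $\ell_{[r]}$ is small.

To control the last term, put $W_0=w$ and
$$W_i(\sigma,c_1,\dots,c_i,x_{i+1},\dots,x_r)=\sum_{x\in[n]}W_{i-1}(\sigma,c_1,\dots,c_{i-1},x,x_{i+1},\dots,x_r)\,Q_i(x,c_i).$$
Then $W_r=\ell_{[r]}$.

Suppose that $Q_1,\dots,Q_{i-1}$ have been chosen. Impose the following homogeneous linear equations on $Q_i$:

- $\sum_cQ_i(x,c)=0$ for each $x\in[n]$;
- $\ell_S=0$ for each nonempty proper subset $S$ of $[r]$ with $\max S=i$.

There are at most $2^{r-1}$ such sets $S$, and none if $r=1$. The value $\ell_S(\sigma,c)$ depends only on $\sigma$ and the coordinates of $c$ in $S$, so each $S$ contributes at most $sq^{r-1}\le n$ equations. The total number of equations is thus $d\le(1+2^{r-1})n\le2^rn$.

For $(x,c)\in[n]\times[q]$, define an array $b_{x,c}$ with the same index set as $W_i$. Its entry is $W_{i-1}(\sigma,c_1,\dots,c_{i-1},x,x_{i+1},\dots,x_r)$ where $c_i=c$, and zero elsewhere. Then
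$$W_i=\sum_{x,c}Q_i(x,c)\,b_{x,c},\qquad\sum_{x,c}\frac1q\|b_{x,c}\|_\kappa^2=\|W_{i-1}\|_\kappa^2 .$$
Apply Lemma 9 to these vectors and equations, with all $a_{x,c}=1/q$, and let $P_i$ be the resulting $\xi$. It satisfies $\sum_cP_i(x,c)=1$ for all $x$, so at most $n$ of its entries equal one. It therefore has at most $2d+n\le2^{r+2}n$ nonzero entries. Moreover, $\|W_i\|_\kappa^2\le2\|W_{i-1}\|_\kappa^2$.

Later choices do not change $\ell_S$ when $\max S\le i$. After $r$ steps we have $\ell-\mu=W_r$ and $\|W_r\|_\kappa^2\le2^r\|w\|_\kappa^2$. There are only $r$ calls to Lemma 9, on arrays with at most $sn^r$ entries, so the computation takes polynomial time. ∎

## D Proof of Theorem 12

Since $F_r$ is nondecreasing in both arguments, we may assume that $n$ and $s$ are at most the input size. By Proposition 6, it suffices to find a complete pairing with $O(F_r(n,s))$ links.

Every pairing has at most $n^2$ links. This settles the case $r=1$, $s>n^2$ and the case $r\ge2$, $s>n$. Otherwise put $q=\lfloor q_0\rfloor$, where
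$$q_0=\frac n{\sqrt s}\quad(r=1),\qquad q_0=\min\Big\{(n/s)^{\frac1{r-1}},\ (n^2/s)^{\frac1{r+1}}\Big\}\quad(r\ge2).$$
Theorem 11 applies, and $sq^r\le n^2/q\le2n^2/q_0$. Completing its pairing arbitrarily gives $O(n^2/q_0)$ links in all.

For $r=1$ we have $n^2/q_0=n\sqrt s$, and for $r=2$ we have $n^2/q_0=\max\{ns,s^{1/3}n^{4/3}\}$. For $r\ge3$ the minimum defining $q_0$ is attained by the first term, because $(n/s)^{r+1}\le(n^2/s)^{r-1}$ is equivalent to $n^{3-r}\le s^2$. As $q_0\ge1$, in each case $n^2/q_0\le F_r(n,s)$. ∎

## E Proof of Theorem 14

By Proposition 6, it suffices in each part to construct balanced tables whose complete pairings all have many links.

**Part 1.** Put $k=\min\{n,\lfloor\sqrt s\rfloor\}$ and $b=\lfloor n/k\rfloor$. Take disjoint sets $B_1,\dots,B_k\subseteq[n]$ of size $b$, and use the pairs $(i,j)\in[k]^2$ as labels. The entries with label $(i,j)$ are the elements of $B_i$ in $T_1$ and those of $B_j$ in $T_2$. A link determines the label, and hence the pair of rows it comes from. Every complete pairing therefore has $k^2b\ge kn/2$ links.

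**Part 2.** Put $d=r-1$, $b=\lfloor n/s\rfloor$ and $t=n(6b)^{-1/d}$. We first find a set $E\subseteq[n]^r$ of size $bn$ such that
$$|E\cap(W^d\times[n])|<n\qquad\text{for every }W\subseteq[n]\text{ with }|W|\le t.\tag{6}$$
Choose $E$ uniformly among the sets of size $bn$. Any $n$ given tuples all lie in $E$ with probability at most $(b/n^d)^n$. Thus (6) fails for a given $W$ with probability at most
$$\binom{|W|^dn}{n}\Big(\frac b{n^d}\Big)^n\le\Big(\frac{e\,t^db}{n^d}\Big)^n=\Big(\frac e6\Big)^n .$$
There are at most $2^n$ sets $W$, and $2e<6$, so a suitable $E$ exists.

Now let
$$T_1=[s]\times E,\qquad T_2=\{(\sigma,(a,\dots,a,c)):\sigma\in[s],\ (\sigma-1)b<a\le\sigma b,\ c\in[n]\}.$$
Both tables have $bn$ rows per label. Consider a complete pairing and fix $a\in[sb]$. The $n$ rows of $T_2$ that begin with $a$ share a label, so their partners come from $n$ distinct elements of $E$. These elements lie in $W_a^d\times[n]$, where $W_a$ is the set of $x$ such that $(x,a)$ is a link at one of the first $d$ positions. By (6), $|W_a|>t$. The number of links therefore exceeds
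$$sbt\ge\frac n2\cdot n\Big(\frac s{6n}\Big)^{1/d}\ge\frac{n^2}{12}\Big(\frac sn\Big)^{1/d}.$$

**Part 3.** Put $L=\ln n$, $D=\lfloor\frac14(sn^4/L)^{1/3}\rfloor$ and $t=\lfloor n^4/(e^2D^2)\rfloor$. For large $n$ we have $n\le D\le n^{5/3}$. Hence $1\le t\le n^2$ and
$$st\ge\frac{sn^4}{2e^2D^2}\ge\frac{64D^3L}{2e^2D^2}>2DL .$$
For each table and each label independently, choose a uniformly random $t$-subset of $[n]^2$ as the rows.

The links of a complete pairing with at most $D$ links lie in some set $R\subseteq[n]^2$ of size $D$. There are at most $n^{2D}$ such sets. Each allows $sD^2$ potential pairs of rows, and the pairing consists of $st$ of them, with no row repeated. The rows of any such selection are all present with probability at most $(t/n^2)^{2st}$. The probability that such a pairing exists is thus at most
$$n^{2D}\binom{sD^2}{st}\Big(\frac t{n^2}\Big)^{2st}\le n^{2D}\Big(\frac{eD^2t}{n^4}\Big)^{st}\le e^{2DL-st}<1 .$$
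For some choice of tables, every complete pairing therefore has at least $D+1$ links. ∎

## F Proof of Proposition 16

Tables are now multisets, and different occurrences of a row count as different rows. The correspondence of Proposition 6 between variables and links is unchanged.

For the upper bound, put $q=\lfloor(n/s)^{1/r}\rfloor$. In Appendix C, let $w$ record the multiplicities, and also impose $\ell_{[r]}=0$ when choosing $Q_r$. Since $sq^r\le n$, the bound $d\le(1+2^{r-1})n$ still holds. Both tables now have $\ell=\mu$ exactly. One round of Algorithm 1 with these colorings allows $O(n^2/q)$ links, and by (2) it leaves no weight. König's theorem gives a complete pairing with these links.

For the lower bound, take the tables of Appendix E, Part 2, for arity $r+1$. Delete the last entry of every row and keep multiplicities. The argument there used only links at the first $r$ positions, so it still gives $\frac1{12}n^2(s/n)^{1/r}$ links. ∎

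## G Proof of Lemma 17

Call the first entry of a row its *tail* and the second its *head*. All asymptotic estimates below are uniform in $u$.

**Making the degrees regular.** Put $\Delta=\lceil m/(2n)\rceil$ and $h=\lceil m/(2\Delta)\rceil$. Then $\Delta=n^{1/3+o(1)}$ and $(1-o(1))n\le h\le n$.

In each table, cut the rows with a given head into groups of exactly $\Delta$, leaving fewer than $\Delta$ over. At most $n(\Delta-1)<m/2$ rows are left over in all, so there are at least $h$ groups. Keep $h$ of them, and give each its own copy of the head. Next, cut the kept rows with a given tail into groups of size $\Delta$ and at most one smaller group, and give each its own copy of the tail.

Each new table has $h$ heads, at most $n+h\le2n$ tails, and $h\Delta$ rows, where $m/2\le h\Delta\le m$. Each head $y$ occurs with a set $\Gamma(y)$ of exactly $\Delta$ tails, and each tail lies in at most $\Delta$ of these sets. Identifying the copies again cannot increase the number of links of a pairing, so it suffices to work with the new tables.

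**Linking the tails.** Put
$$p=\frac{\sqrt u\,N}{n^2},\qquad\lambda=p\Delta^2,\qquad g=\Big\lceil\frac{\sqrt u\,L}{40}\Big\rceil .$$
For large $n$ we have $m/(2n)\le\Delta\le m/n$ and $\sqrt u\,L\ge\sqrt L\ge40$. Since $N^3=n^4/L$, it follows that
$$\tfrac14u^{5/2}L\le\lambda\le L,\qquad g\le\tfrac1{20}\sqrt u\,L .$$
Let $R$ contain each pair consisting of a tail of $T_1$ and a tail of $T_2$ independently with probability $p$. Call a pair of heads $(y,y')$, one from each table, *rich* if the bipartite graph $R\cap(\Gamma(y)\times\Gamma(y'))$ has a matching of size $g$. All pairs are rich with the same probability $\rho$.

To bound $\rho$, take $g$ disjoint subsets of $\Gamma(y)$ of size $\lfloor\Delta/g\rfloor$. Examine them in turn, looking each time for an edge of $R$ to a tail of $\Gamma(y')$ that has not yet been used. Given the earlier steps, each step succeeds with probability at least
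$$1-(1-p)^{\lfloor\Delta/g\rfloor(\Delta-g)}\ge1-e^{-\lambda/(2g)}\ge1-e^{-u^2}\ge u^2/2 .$$
Using $\sqrt u\,\ln(1/\sqrt u)\le1/e$, we get
$$\ln\frac1\rho\le g\ln\frac2{u^2}\le\frac L{20}\Big(\ln2+\frac4e\Big)\le\frac L8 .$$
Thus $\rho\ge n^{-1/8}$.

**Linking the heads.** Mark each pair of heads independently with probability
$$\alpha=\frac{\Delta}{2gh\rho},$$
which is less than one for large $n$. For each marked rich pair $(y,y')$, choose independently and uniformly a matching of size $g$ in $R\cap(\Gamma(y)\times\Gamma(y'))$. For each edge $(x,x')$ of this matching, join the row $(x,y)$ to the row $(x',y')$. This defines a bipartite graph $H$ on the rows.

Fix a row $A=(x,y)$ of $T_1$. Its degree in $H$ is $d_A=\sum_{y'}I_{y'}$, where $I_{y'}$ indicates that the pair $(y,y')$ gives $A$ an edge. By symmetry among the elements of $\Gamma(y)$,
$$\mathbb E\,I_{y'}=\alpha\rho\,\frac g\Delta=\frac1{2h}.$$
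Hence $H$ has $h\Delta/2$ edges in expectation.

**Removing conflicts.** We bound $\mathbb E[d_A(d_A-1)]=\sum_{y'\ne y''}\mathbb E[I_{y'}I_{y''}]$. If $\Gamma(y')$ and $\Gamma(y'')$ are disjoint, the two indicators are independent. These terms contribute at most $1/4$ in total.

For the other terms, $I_{y'}=I_{y''}=1$ requires that both pairs be marked and that $x$ have an $R$-neighbor in each of the two sets. This has probability at most
$$\alpha^2\big(\Delta^2p^2+p\,|\Gamma(y')\cap\Gamma(y'')|\big).$$
The degree bounds give $\sum_{y',y''}|\Gamma(y')\cap\Gamma(y'')|\le h\Delta^2$, which also bounds the number of intersecting ordered pairs. These terms therefore contribute at most
$$\alpha^2h\,\lambda(\lambda+1)=\frac{\Delta^2\lambda(\lambda+1)}{4g^2h\rho^2}\le n^{\frac23-1+\frac14+o(1)}=o(1).$$
So $\mathbb E[d_A(d_A-1)]\le1/4+o(1)$. The same argument applies to the rows of $T_2$.

At each row of degree $d\ge2$, delete all but at most one of its edges. This removes at most $d-1\le d(d-1)/2$ edges for that row and leaves a pairing. Its size $X$ satisfies
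$$\mathbb EX\ge\frac{h\Delta}2-2h\Delta\Big(\frac18+o(1)\Big)\ge\frac m{10}.$$
Each of its links belongs to $R$ or is a marked rich pair. The number $Y$ of links thus satisfies
$$\mathbb EY\le4n^2p+h^2\alpha\rho=4\sqrt u\,N+\frac{h\Delta}{2g}\le24\sqrt u\,N .$$
Consequently some outcome has
$$\frac Xm-\frac Y{500\sqrt u\,N}\ge\frac1{10}-\frac{24}{500}>\frac1{20}.$$
For this outcome $X\ge m/20$. Since $X\le m$, we also have $Y\le500\sqrt u\,N$. ∎

## H Proof of Theorem 18

The lower bounds follow from the constructions for Theorem 14 with $s=1$, applied to a symbol of arity $r$. For $r\ne2$, the upper bounds follow from Theorem 12.

Let $r=2$. By Proposition 6, and because the number of labels is fixed, it suffices to give a complete pairing with $O(N)$ links for two balanced tables with one label. Let $n$ be large, and apply Theorem 11 with $q=\lfloor n^2/(6N)\rfloor\le n$. This uses $O(N)$ links and leaves at most
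$$32q^2\le n^4/N^2=NL$$
rows in each table.

As long as at least $N$ rows remain, apply Lemma 17 to the remaining rows and remove those that it pairs. After $k$ applications we have $u\le(19/20)^k$. All applications together therefore use at most
$$500N\sum_{k\ge0}(19/20)^{k/2}=O(N)$$
links. Fewer than $N$ rows are then left, and pairing them arbitrarily adds at most $2N$ links. ∎
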